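# A Sharp Lower Bound for the Krob–Scholl Capacity Algorithm on Channels with Slowly Decaying Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Krob and Scholl proved that their algorithm, which has a parameter $0<\alpha<1$, converges to the capacity of a compact channel under a uniform integrability condition. We determine its worst-case speed in terms of a modulus of integrability $w$, taken relative to the starting mixture. Suppose $w$ is bounded by a differentiable convex function $W\to0$ with $t|W'(t)|/W(t)$ bounded. Then the error after $N$ steps is at most $(1+o(1))W(\log N)/(1-\alpha)$. The factor $1/(1-\alpha)$ is best possible, even when two input letters achieve capacity. Among all methods that find their letters by the same search, the best factor is $1$.

We also construct a channel with bounded densities, outside the hypothesis of their convergence theorem, and a starting prior from which every such method with nondecreasing information rates misses the capacity. Predetermined steps converge there at rate $O(1/N)$.

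**Keywords:** Families of Probability Measures, Frank–Wolfe Method, Lower Bounds, Shannon-Capacity, Uniform Integrability

## 1 Introduction

Let $\mathcal P$ be a family of probability measures, compact in total variation, with densities $f_\vartheta$ with respect to a probability measure $\mu$. Krob and Scholl [6] regard $\mathcal P$ as a channel and its members as input letters. A prior $\lambda$ gives a mixture $P_\lambda$ with density $f_\lambda$. Two hypotheses appear in their work:

- **(U1)** The functions $f_\lambda\log f_\lambda$ are uniformly integrable.
- **(U2)** The functions $f_\vartheta\log f_\lambda$ are uniformly integrable.

Their structure theory needs (U1). Their algorithm repeatedly searches for the letter farthest from the current mixture and increases its weight. Under the stronger condition (U2), the information rates increase to the capacity ([6], Theorem 10). We ask how fast this convergence must be, and whether (U1) would suffice.

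The algorithm is a Frank–Wolfe method [2] with a special step rule. The usual $O(1/N)$ bound for such methods requires bounded curvature [4], which (U2) does not provide. The lower bounds for smooth objectives, from Canon and Cullum [1] to the recent work [3], are polynomial in $N$. For infinite channels, Sutter et al. [8] give error bounds for a different method, based on smoothing, under additional regularity and tail conditions. We know of no earlier rate for the algorithm under (U2).

Section 2 introduces a modulus of integrability. Section 3 bounds the error in terms of this modulus and then proves our main result: for a class of slowly decaying moduli, the bound is sharp including its leading constant. The example reveals one level of the channel per search, an idea borrowed from lower bounds in convex optimization (see [7]). To obtain the constant $1/(1-\alpha)$ we must also follow the actual trajectory of the algorithm.

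Under (U1) the algorithm converges from a suitable starting prior. Section 4 shows that from another starting prior it can be well defined and still fail, while predetermined steps succeed. For smooth objectives, predetermined steps were already known to beat line search by a power of $N$ [9].

## 2 The Tails of a Statistical Experiment

All logarithms are natural and $K$ is the Kullback–Leibler distance. The information rate and the capacity are
$$I(\lambda)=\int K(P,P_\lambda)\,\lambda(dP),\qquad C=\sup_\lambda I(\lambda).$$
We often use the standard identity (see [5] for background)
$$\int K(P,Q)\,\lambda(dP)=I(\lambda)+K(P_\lambda,Q).\tag{1}$$
It implies $C\le\sup_P K(P,Q)$ for every probability measure $Q$.

Fix a starting prior $\lambda^{(0)}$ whose mixture $Q_0$ dominates $\mathcal P$. Its *modulus of integrability* is
$$w(t)=\sup_{P\in\mathcal P}\int\Big(\log\frac{dP}{dQ_0}-t\Big)_+dP,\qquad t\ge0 .$$
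We assume $w(0)<\infty$, so that $C<\infty$, and write $w(\infty)=\lim_{t\to\infty}w(t)$.

**Proposition 1:** *Let $\mathcal P$ be compact.*

1. *Under (U2), every starting prior has $w(\infty)=0$.*
2. *Under (U1), some starting prior has $w(\infty)=0$.*
3. *If $w(\infty)=0$ and $Q$ is a mixture with $Q\ge\pi Q_0$ for some $\pi>0$, then $K(\cdot,Q)$ is finite and continuous on $\mathcal P$.*

**Proof:** 1. Let $f_0=dQ_0/d\mu$. By (U2), each $f_\vartheta$ vanishes almost everywhere on $\{f_0=0\}$, and the functions $f_\vartheta\log(f_\vartheta/f_0)$ are uniformly integrable. The set $\{f_\vartheta>e^tf_0>0\}$ has measure at most $e^{-t/2}+\mu\{0<f_0<e^{-t/2}\}$, which tends to zero.

2\. Under (U1) the function $I$ is weakly continuous, and an optimal mixture $Q$ satisfies $K(P,Q)\le C$ for all letters ([6], Proposition 1 and Theorem 4). As $I$ vanishes at point masses, for each $n$ we can cover $\mathcal P$ by finitely many closed sets of capacity at most $1/n$. Let $\lambda^{(0)}$ mix optimal priors of all these sets, for all $n$, with positive weights.

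If $P$ lies in a set of the $n$th cover with optimal mixture $Q$, Pinsker's inequality gives
$$\int\Big(\log \frac{dP}{dQ}\Big)_+dP\le \frac1n+\frac1{\sqrt{2n}} .$$
This bounds $w(t)$ as soon as $e^{-t}$ is below the weights used for that cover.

3\. Take densities $f,q$ with respect to $Q_0$. Then $-q\le f\log(f/q)\le f(\log f)_++f\log(1/\pi)$, and $\int_{\{f>e^{2t}\}}f\log f\,dQ_0\le2w(t)$. Vitali's convergence theorem applies. ∎

Our sharp results concern the following moduli. A differentiable convex function $W:(0,\infty)\to(0,\infty)$ is called *slow* if $W(t)\to0$ as $t\to\infty$ and $-tW'(t)\le sW(t)$ for some constant $s$. In that case
$$W(at)\ge a^{-s}W(t)\qquad(a\ge1).\tag{2}$$
Examples are $(1+t)^{-s}$ and $1/\log(2+t)$. Slow functions can tend to zero more slowly than any prescribed function: take $\sum_i2^{-i}a_i/(a_i+t)$ with rapidly growing $a_i$.

## 3 The Cost of Computing the Shannon-Capacity

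A *vertex method* generates priors $\lambda^{(\nu)}$ with mixtures $Q_\nu$. In step $\nu$ it finds a letter $P_\nu$ maximizing $K(\cdot,Q_\nu)$. It then chooses any prior $\lambda^{(\nu+1)}$ on $\operatorname{supp}\lambda^{(0)}\cup\{P_0,\dots,P_\nu\}$. This allows exact line search and even reoptimization of all weights. The error and the gap are
$$e_\nu=C-I(\lambda^{(\nu)}),\qquad g_\nu=K(P_\nu,Q_\nu)-I(\lambda^{(\nu)})\ge e_\nu .$$
A *step of size* $\tau$ multiplies the prior by $1-\tau$ and adds mass $\tau$ at $P_\nu$.

**Algorithm 2** ([6], Algorithm 9)**:** Fix $0<\alpha<1$. Take the step of size $\tau_\nu$ determined by
$$K(P_\nu,Q_\nu)-K(P_\nu,Q_{\nu+1})=(1-\alpha)g_\nu .\tag{3}$$

Such a step exists because $K(P_\nu,(1-\tau)Q_\nu+\tau P_\nu)$ decreases continuously to zero on $[0,1]$. The algorithm stops when the gap reaches a given tolerance. To study its error we let it run as long as the gap is positive.

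**Lemma 3:** *Suppose that steps of sizes $\tau_i<1$ are taken, and let $\pi_\nu=\prod_{i<\nu}(1-\tau_i)$. Then for all $t\ge0$*
$$(1-\tau_\nu)I(\lambda^{(\nu)})+\tau_\nu K(P_\nu,Q_{\nu+1})\le I(\lambda^{(\nu+1)})\le I(\lambda^{(\nu)})+\tau_\nu g_\nu,\tag{4}$$
$$K(P_\nu,Q_\nu)-K(P_\nu,Q_{\nu+1})\le w(t)+e^t\tau_\nu/\pi_\nu .\tag{5}$$

**Proof:** Apply (1) to $(\lambda^{(\nu)},Q_{\nu+1})$ and to $(\lambda^{(\nu+1)},Q_\nu)$ to get (4). Put $f=dP_\nu/dQ_0$ and $a=\tau_\nu/\pi_\nu$. Since $Q_\nu\ge\pi_\nu Q_0$, the left side of (5) is at most $\int\log(1+af)\,dP_\nu$. Now use $\log(1+af)\le(\log f-t)_++ae^t$. ∎

**Theorem 4:** *Suppose Algorithm 2 performs $N$ steps, and let $\gamma=\min_{\nu<N}g_\nu$. Then $e_N\le\gamma$, and for all $t\ge0$*
$$(1-\alpha)\gamma\le w(t)+\frac{e^t}{N}\Big(1+\frac C\gamma\Big)^{2/\alpha^2}.\tag{6}$$
*If $w(\infty)=0$, all the required maxima exist, the rates converge to $C$, and the algorithm stops for every positive tolerance.*

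**Proof:** Convexity and (3) give
$$\alpha K(P_\nu,Q_\nu)\le K(P_\nu,Q_{\nu+1})\le(1-\tau_\nu)K(P_\nu,Q_\nu).$$
Hence $1-\tau_\nu\ge\alpha$, and so $\log(1/\pi_N)\le\alpha^{-1}\sum_{\nu<N}\tau_\nu$.

By (3) and (4), $e_{\nu+1}\le e_\nu-\alpha\tau_\nu g_\nu$. Thus $e_N\le\gamma$, and
$$e_{\nu+1}+\gamma\le(1-\alpha\tau_\nu/2)(e_\nu+\gamma).$$
Multiplying these inequalities yields $\sum_{\nu<N}\tau_\nu\le(2/\alpha)\log(1+C/\gamma)$. Therefore $1/\pi_N\le(1+C/\gamma)^{2/\alpha^2}$.

Now sum (5) over $\nu<N$, using (3) and $\tau_\nu/\pi_\nu\le1/\pi_{\nu+1}-1/\pi_\nu$. This proves (6). The last assertion follows from (6) and Proposition 1. ∎

**Corollary 5:** *Let $W$ be slow and $\limsup_{t\to\infty}w(t)/W(t)\le1$. Then, as $N\to\infty$:*

1. *Algorithm 2 has $e_N\le(1+o(1))\,W(\log N)/(1-\alpha)$.*
2. *Taking $N$ steps of constant size $\sqrt{\log N}/N$ gives $e_N\le(1+o(1))\,W(\log N)$.*

**Proof:** Take $t=\log N-2\sqrt{\log N}$. By (2), $W(t)\sim W(\log N)\ge W(1)(\log N)^{-s}$. For the first claim we may assume $\gamma\ge W(\log N)$. The last term of (6) is then $o(W(\log N))$.

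For a constant step $\tau$, (4), (5) and $K(P_\nu,Q_\nu)\ge C$ give $e_N\le C\pi_N+w(t)+e^t\tau/\pi_N$. Since $\pi_N\sim e^{-\sqrt{\log N}}$, the second claim follows. ∎

Neither constant can be improved.

**Theorem 6:** *Let $W$ be slow and $0<\alpha,\eta<1$. There are a compact channel on a countable set and a two-point starting prior with the following properties.*

1. *Condition (U2) holds, a two-point prior is optimal, and $w(t)/W(t)\to1$.*
2. *We have $e_N\ge(1-o(1))W(\log N)$ as $N\to\infty$, uniformly over all vertex methods.*
3. *Every run of Algorithm 2 with parameter $\alpha$ satisfies*
$$\liminf_{N\to\infty}\frac{e_N}{W(\log N)}\ge\frac{1-\eta}{1-\alpha}.$$

The two optimal letters will be limits of slightly worse letters. Each of these has a rare output which makes it look attractive. A very small step uses up about $W(\log N)$ of that attraction. When the gap is below $W(\log N)/(1-\alpha)$, this already satisfies (3), and the prior hardly moves.

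**The parameters.** Let $k_0$ be a large integer. For $j\ge k_0$ put
$$\omega_j=\frac1{j\log^2j},\quad t_j=-\log\omega_j,\quad\rho_j=3\sum_{i\ge j}\omega_i,\quad T_j=W(t_j),\quad\delta_j=-W'(t_j),$$
$$V_j=T_j+\delta_jt_j,\qquad D_j=V_j-2\delta_j,\qquad U_j=(1+\rho_j)V_j,$$
$$M_j=\omega_j\delta_j,\qquad m_j=\delta_je^{-U_j/\delta_j}.$$
Here $V_j$ and $D_j$ are the values at $0$ and $2$ of the tangent to $W$ at $t_j$. By convexity, $T_j,\delta_j,V_j,D_j,U_j$ are nonincreasing. Also $T_j\le D_j\le V_j\le(1+s)T_j$ and
$$\delta_j\log(M_j/m_j)=U_j-\delta_jt_j\ge T_j.\tag{7}$$

Until the end of the proof, $o(\cdot)$ refers to $k_0\to\infty$ and is uniform in all indices and steps. Constants in $O(\cdot)$ depend only on $\alpha$ and $s$. From $\delta_jt_j\le sT_j$ and (2) we see that
$$\delta_j,\quad\omega_j,\quad U_j-D_j,\quad\sum_{i\ge j}\omega_iU_i\qquad\text{are all }o(T_j).\tag{8}$$

**The channel.** Let $\kappa=\frac34\log\frac32+\frac14\log\frac12$. Put $p_0=\frac14$ and $p_c=(D_c-D_{c+1})/\kappa$ for $c\ge k_0$. The outputs are pairs $(c,\pm1)$ for $c=0$ and $c\ge k_0$, symbols $y_i$ for $i\ge k_0$, and a symbol $*$.

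A letter $P_{\sigma,j}$ has a sign $\sigma=\pm1$ and a *level* $j\in\{k_0,k_0+1,\dots,\infty\}$. It is given by
$$P_{\sigma,j}(c,\pm1)=p_c\,\frac{2\pm\sigma\mathbf 1_{c<j}}4,\qquad
P_{\sigma,j}(y_i)=\begin{cases}M_i,&i<j,\\ \delta_i,&i=j,\\ m_i,&i>j.\end{cases}$$
The remaining mass goes to $*$. It is at least $\frac12$ for large $k_0$, and
$$0\le P_{\sigma,\infty}(*)-P_{\sigma,j}(*)\le\delta_j .\tag{9}$$
We start from the uniform prior on the two letters of level $k_0$.

For a prior $\lambda$, let $\lambda_j$ be the mass of level $j$, and put $x_c=\sum_{\sigma}\sum_{j>c}\sigma\lambda(P_{\sigma,j})$. The pair $(c,\pm1)$ contributes
$$p_c\big[\mathbf 1_{c<j}\,(\kappa-\sigma\ell(x_c))+r(x_c)\big]\tag{10}$$
to $K(P_{\sigma,j},P_\lambda)$, where
$$\ell(x)=\tfrac14\log\frac{2+x}{2-x},\qquad r(x)=-\tfrac12\log(1-x^2/4).$$
To handle the output $*$ we use that $p\mapsto p\log(p/q)$ has derivative in $[0,2]$ for $p,q\in[\frac12,1]$.

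**Lemma 7:** *For large $k_0$ the channel has property 1 of Theorem 6. Its capacity is $C=\kappa/4+D_{k_0}$, its optimal mixture is $Q^*=\frac12(P_{+,\infty}+P_{-,\infty})$, and*
$$C-I(\lambda)\ge K(P_\lambda,Q^*)+\sum_{j<\infty}\lambda_j(T_j-2\delta_j).\tag{11}$$
*If $Q$ is a mixture of letters of levels below $k$, then $K(P_{\sigma,j},Q)$ decreases strictly in $j\ge k$ to $K(P_{\sigma,\infty},Q)$.*

**Proof:** The channel is compact because $P_{\sigma,j}\to P_{\sigma,\infty}$. Take $\mu=Q_0$. Every mixture gives $y_i$ a mass in $[m_i,\delta_i]$, so $|\log f_\lambda(y_i)|\le U_i/\delta_i$. The integral of $|f_\vartheta\log f_\lambda|$ over $\{y_i:i\ge n\}$ is therefore at most $U_n+\sum_{i\ge n}\omega_iU_i$, which tends to zero. Off this set the functions are uniformly bounded. This proves (U2).

By (10), $K(P_{\sigma,\infty},Q^*)=\kappa/4+D_{k_0}$. For a finite level $j$, the pairs contribute $D_j$ less and $y_j$ contributes $\delta_jt_j$. All other contributions are nonpositive. As $D_j-\delta_jt_j=T_j-2\delta_j>0$, identity (1) gives the capacity and (11).

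For $t\ge1$, only the outputs $y_i$ with $i>k_0$ contribute to $w(t)$. With $a_j(t)=(U_j-\delta_jt)_+$ we have
$$\sup_{j>k_0}a_j(t)\le w(t)\le\sup_{j>k_0}a_j(t)+\sum_{i>k_0}\omega_ia_i(t).$$
Tangents lie below $W$, so (2) gives
$$a_j(t)\le(1+\rho_j)W\big(t/(1+\rho_j)\big)\le(1+\rho_j)^{1+s}W(t).$$
Each fixed $a_j$ vanishes for large $t$. Hence $\limsup w/W\le1$. Conversely, $a_j(t)\ge T_j$ on $[t_{j-1},t_j]$ and $t_j/t_{j-1}\to1$, so $\liminf w/W\ge1$.

Finally let $j\ge k$. Then $x_j=0$, $Q(y_j)=m_j$ and $Q(y_{j+1})=m_{j+1}$. Moreover $P_{\sigma,j+1}(*)-P_{\sigma,j}(*)\le\delta_j-\delta_{j+1}$. Therefore
$$\begin{aligned}K(P_{\sigma,j},Q)-K(P_{\sigma,j+1},Q)&\ge(1-\omega_j)U_j-U_{j+1}-\kappa p_j-2(\delta_j-\delta_{j+1})\\&=\rho_jV_j-\rho_{j+1}V_{j+1}-\omega_jU_j\ \ge\ \omega_jV_j>0,\end{aligned}$$
provided $\rho_{k_0}\le1$. The limit is given by Proposition 1, since $Q\ge\pi Q_0$ for some $\pi>0$. ∎

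We now follow Algorithm 2. It is convenient to number its steps $k_0+1,k_0+2,\dots$. The *imbalance* of a prior is $\Lambda=\sum_cp_c\ell(x_c)$. Unprimed and primed quantities refer to the state before and after a step.

**Lemma 8:** *For large $k_0$, step $k$ selects a letter of level $k$, and $\tau=o(1)$, $|\Lambda|=O(e)$, $g=O(e)$. There are $u,v\ge0$ with*
$$u=(1+o(1))\frac\tau{16},\qquad|\Lambda'|=\big||\Lambda|-u\big|,\qquad u+v=(1-\alpha)(e+|\Lambda|)+o(e),\tag{12}$$
*and $v\ge T_k$ whenever $\tau\ge\omega_k$.*

**Proof:** Put $\beta=(1-\alpha)/2$ and $B=(s+2)/(1-\alpha)$. We show by induction that the following hold before step $k$:

- (a) Each earlier step $j$ selected level $j$.
- (b) $\delta_j\log(Q(y_j)/m_j)\ge\beta T_j$ for $k_0\le j<k$.
- (c) $|\Lambda|\le Be$.

At the start $Q(y_{k_0})=\delta_{k_0}$ and $\Lambda=0$, so all three hold.

*Small terms.* The error never exceeds its initial value $D_{k_0}=o(1)$. By (11) and Pinsker's inequality, $x_0=o(1)$ at all times, and
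$$T_k\le\sum_j\lambda_jT_j\le(1+o(1))e.\tag{13}$$
For $k_0\le c<k$, (a) shows that $x_0-x_c$ equals an earlier value of $x_0$ multiplied by factors $1-\tau$. Thus $\sup_c|x_c|=o(1)$. Furthermore,
$$\sum_cp_c|x_c-x_0|\le\sum_j\lambda_jD_j/\kappa=O(e).$$
It follows that $\Lambda=\ell(x_0)\sum_cp_c+O(e)$. By (c), $\sum_cp_c|x_c|=O(e)$, and hence
$$\sum_cp_c\,r(x_c)=o(e).\tag{14}$$

All letters give the same total mass to $Z=\{*,y_{k_0},y_{k_0+1},\dots\}$. On $Z$ we may therefore compute $K$ from the nonnegative convex terms $\varphi(p,q)=p\log(p/q)-p+q$. Let $P=P_{\sigma,\infty}$, or let $P=P_{\sigma,k}$ and omit $y_k$ from the sums that follow. For $j<k$, (8) and (9) give
$$\sum_{z\in Z}\varphi(P(z),P_{\pm,j}(z))\le\delta_j+\sum_{i>j}\omega_iU_i+2\delta_j^2=o(T_j).$$
Convexity and (13) then yield
$$\sum_{z\in Z}\varphi(P(z),Q(z))=o(e).\tag{15}$$

*The selected letter.* For every finite level $j$,
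$$K(P_{\sigma,j},Q)-K(P_{\sigma,\infty},Q)=-\delta_j\log\frac{Q(y_j)}{m_j}+o(T_j).\tag{16}$$
Indeed, by (10) the pairs contribute $-(1+o(1))D_j$. The mass $\delta_j$ at $y_j$ contributes $U_j-\delta_j\log(Q(y_j)/m_j)$. The remaining terms total at most $2\sum_{i\ge j}\omega_iU_i+2\delta_j$ in absolute value. Now apply (8).

By (b), the difference (16) is negative for $j<k$. Lemma 7 therefore forces level $k$, which proves (a) for the next step. By (10), the selected sign satisfies $\sigma\Lambda=-|\Lambda|$. As $Q(y_k)=m_k$, equations (10) and (13)–(16) give
$$g=e+|\Lambda|+o(e).$$

*The step.* For $c<k$ we have $x_c'-x_c=\tau(\sigma-x_c)$. Both $x_0$ and $x_0'$ are $o(1)$, so $\tau=o(1)$. Set $u=\sigma(\Lambda'-\Lambda)$. Since $\ell'(0)=\frac14$ and $\sum_{c<k}p_c=\frac14+o(1)$, the first two formulas of (12) hold.

Put $v=\delta_k\log(Q'(y_k)/m_k)\in[0,U_k]$. On the left side of (3), the pairs contribute $(1+o(1))u$, because $r'(0)=0$. The output $y_k$ contributes $v+O(\delta_k)$. By (15), the rest of $Z$ contributes an amount between $0$ and $o(e)$. Thus $u=O(e)$, and the third formula of (12) follows. If $\tau\ge\omega_k$, then $Q'(y_k)\ge M_k$, and (7) gives $v\ge T_k$.

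*Closing the induction.* If $\tau<\omega_k$, then $u=o(e)$, so (12) and (13) give $v\ge\beta T_k$. Hence (b) holds at level $k$ in both cases. For $j<k$, the mass $Q'(y_j)$ is a convex combination of $Q(y_j)$ and $M_j$, so (7) preserves (b).

Finally, $0\le v\le(1+s+o(1))e$. By (12),
$$|\Lambda'|\le\alpha|\Lambda|+(1+s+o(1))e\le(B-1+o(1))e .$$
By (4), $e'\ge e-\tau g=(1-o(1))e$. This proves (c). ∎

**Proof of Theorem 6:** Lemma 7 gives property 1. It also shows that after $N$ steps any vertex method has used only levels up to $k_0+N$. By (11),
$$e_N\ge\min_{k_0\le j\le k_0+N}(T_j-2\delta_j).$$
These terms are positive, $\delta_j/T_j\to0$, and $T_{k_0+N}\sim W(\log N)$ as $N\to\infty$. This proves property 2.

For property 3, call step $k$ *stalled* if before it
$$e\le\theta_k:=\frac{1-\eta/2}{1-\alpha}\,T_k .$$
If a stalled step has $\tau\ge\omega_k$, then for large $k_0$ Lemma 8 gives
$$u\le(1-\alpha)|\Lambda|-\eta T_k/2+o(T_k)\le|\Lambda|,$$
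and so $u=|\Lambda|-|\Lambda'|$. If instead $\tau<\omega_k$, then $2u\le\omega_k$ and $|\Lambda'|\le|\Lambda|+u$. Every stalled step therefore satisfies
$$u\le|\Lambda|-|\Lambda'|+\omega_k .$$
Since $|\Lambda|=o(1)$ and $\sum_k\omega_k=o(1)$, the sizes of any block of consecutive stalled steps sum to $o(1)$, however long the block is.

By (4) and Lemma 8, every step has $e'\ge(1-O(\tau))e$. Consider the error after step $k$. If $l\le k$ is the last step that was not stalled, this error is at least $(1-o(1))\theta_l\ge(1-o(1))\theta_k$. If there was no such step, it is at least $(1-o(1))D_{k_0}$, which exceeds $\theta_k$ for large $k$. Fix $k_0$ so that the factors $1-o(1)$ are at least $1-\eta/2$, and let $k=k_0+N\to\infty$. ∎

## 4 Remarks on the Choice of Steps

A constant factor in the error can be expensive. For $W(t)=(1+t)^{-s}$, Corollary 5 and Theorem 6 show that the logarithm of the number of steps needed for error $\varepsilon$ has worst-case leading term $((1-\alpha)\varepsilon)^{-1/s}$. With constant steps it is $\varepsilon^{-1/s}$. For $s=1$ and $\alpha=\frac12$, rule (3) thus roughly squares the number of steps. For exponentially decaying $w$, Theorem 4 gives a polynomial rate, which we do not claim to be sharp.

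On a particular channel, insisting on increasing rates can cost far more. Call a vertex method *ascending* if $I(\lambda^{(\nu)})\ge I(\lambda^{(0)})$ for all $\nu$. Algorithm 2, exact line search and reoptimization of all weights are ascending.

**Theorem 9:** *For every $\eta>0$ there is a constant $L$ with the following property. For each $n\in\{1,2,\dots,\infty\}$ there are a compact channel of capacity $\kappa/2$ and a two-point starting prior such that all required maxima exist and:*

1. *Every ascending vertex method has $I(\lambda^{(N)})<\eta$ for all finite $N\le n$.*
2. *The steps $\tau_\nu=2/(\nu+2)$ give $e_N\le L/N$ for all $N\ge1$.*
3. *For finite $n$ the channel is a positive $(n+5)\times(n+5)$ matrix. For $n=\infty$ its densities and its pairwise distances $K(P,P')$ are uniformly bounded, so (U1) holds.*

**Proof:** Let $[a,b]$ denote the law of two independent bits with means $a$ and $b$. For $0<b,z<\frac14$ put
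$$A_\pm=[\tfrac12\pm\tfrac14,\tfrac12],\qquad S_\pm=[\tfrac12\pm b,\tfrac12-z],\qquad G=[\tfrac12,\tfrac12+z].$$
Let $\bar A$ and $\bar S$ be the averages of $A_\pm$ and of $S_\pm$. Then $K(A_\pm,\bar A)=\kappa$. Choose $b$ so that $\iota:=K(S_\pm,\bar S)<\min(\eta,\kappa)$. Then choose $z$ so that $K(G,\bar S)<\iota$ and $K(S_\pm,\bar A)<\kappa$. A direct calculation gives
$$K(G,\bar S)-K(G,\bar A)=K(A_\pm,\bar S)-\kappa+z\log\frac{1+2z}{1-2z}.$$
Hence there is $T>0$ with
$$K(G,\bar S)+T>K(A_\pm,\bar S)>\iota,\qquad K(G,\bar A)+T<\kappa.\tag{17}$$

Let $0<\delta\le\frac14$ be small, independently of $n$. For integers $1\le k\le n$ put $d_k=2^{-k}\delta$. Define distributions on new symbols $y_k$ and $*$ as follows. Let
$$R_0(y_k)=d_k\exp\big(-(T+\sqrt{d_k})/d_k\big),$$
with the remaining mass at $*$. Obtain $R_k$ from $R_0$ by raising the mass of $y_k$ to $d_k$ at the expense of $*$. Comparing the terms at $y_k$ and $*$, we find for every mixture $R$ of these distributions
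$$K(R_k,R)-K(R_0,R)\le T+\sqrt{d_k}.\tag{18}$$
If $R_k$ is unused in $R$, this difference is at least $T+\sqrt{d_k}-2d_k>T$.

The letters of our channel are
$$\tfrac12(A_\pm+R_0),\qquad\tfrac12(S_\pm+R_0),\qquad\tfrac12(G+R_k)\quad(0\le k\le n).$$
We start with equal weights on the two letters containing $S_\pm$. Distances are averages over the two halves of the output space, and likewise $I=\frac12(I_1+I_2)$.

Let $\bar R$ have mass $d_k$ at each $y_k$ and the rest at $*$. By (1), $I_2\le\sup_kK(R_k,\bar R)\le2\delta$. Densities with respect to $\frac12(\bar A+\bar R)$ are uniformly bounded. Together with (18) and $K(R_0,R_k)\le\log\frac43$, this proves property 3.

For $n=\infty$ the channel is compact because $R_k\to R_0$. Every finitely supported prior leaves some $R_k$ unused, so (18) and the bound following it show that the maxima exist.

Put $\bar T=T+\sqrt\delta$, and take $\delta$ so small that $\zeta:=\kappa-K(G,\bar A)-\bar T>0$. Identity (1) with $Q=\frac12(\bar A+R_0)$ shows that $C=\kappa/2$.

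*Ascending methods.* Suppose $\lambda$ does not use $A_\pm$ and $I(\lambda)\ge\iota/2$. Let $H$ be its mixture on the two bits. By (1), $I_1(\lambda)+K(H,\bar S)\le\iota$. Therefore
$$I(\lambda)\le\iota/2+\delta,\qquad K(H,\bar S)\le2\delta.$$
For small $\delta$ the first bound is below $\eta$. By the second bound, (17) and continuity, $K(G,H)+T$ exceeds all of $K(A_\pm,H)$ and $K(S_\pm,H)$. As long as some $R_k$ with $k\ge1$ is unused, the search thus returns a letter containing $G$. This is the case in the first $n$ searches, and property 1 follows by induction.

*Predetermined steps.* Let $\lambda(G)$ be the weight of the letters containing $G$, and put
$$h_\nu=\kappa-I_1(\lambda^{(\nu)})-\bar T\lambda^{(\nu)}(G).$$
Let $F$ and $H$ be the laws on the two bits belonging to the selected letter and the current mixture. Maximality, (18) and (1) give
$$K(F,H)+\bar T\,\mathbf 1_{F=G}\ge\max_\pm K(A_\pm,H)\ge\kappa .$$
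All probabilities of $H$ are at least $\frac1{16}$, so a step of size $\tau$ lowers $K(F,H)$ by at most $16\tau$. The first inequality of (4), which also holds for $\tau=1$, applied to $I_1$ yields
$$h_{\nu+1}\le(1-\tau_\nu)h_\nu+16\tau_\nu^2 .$$
By induction, $h_N\le64/(N+2)$ for $N\ge1$. Identity (1) with $\bar A$ gives $h_N\ge\zeta\lambda^{(N)}(G)$. Consequently
$$e_N\le\tfrac12\big(h_N+\bar T\lambda^{(N)}(G)\big)\le\frac{32(1+\bar T/\zeta)}{N+2},$$
and the constant does not depend on $n$. ∎

Taking $n=\infty$ and $\eta<\kappa/2$ shows that (U2) cannot be replaced by (U1) in Theorem 10 of [6], even if every step is well defined. No other ascending choice of weights repairs this. By Proposition 1 and Theorem 4, a suitable starting prior does.
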